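# A SHARP DECAY THRESHOLD FOR REGULARIZED MATRIX-SPLITTING METHODS FOR SYMMETRIC COPOSITIVE SECOND-ORDER CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regularized matrix-splitting methods for symmetric linear second-order cone complementarity problems when the regularization parameters $\delta_k$ decrease to zero in an otherwise arbitrary way. We prove three results. (i) If $\delta_k=O(1/k)$, every bounded sequence generated with a regular splitting has finite length and converges to a solution. (ii) For every $p<1$, there are a strictly copositive problem and decreasing parameters $\delta_k=O(k^{-p})$ for which the parallel method of Wang and Lin has bounded but nonconvergent iterates. These parameters follow the usual rule of geometric continuation. (iii) On polyhedral cones, bounded iterates of a regular splitting converge for every choice of parameters decreasing to zero.

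**Key words:** *Tikhonov regularization, continuation, matrix-splitting, second-order cone complementarity problem, Łojasiewicz inequality*

**Mathematics Subject Classification:** *90C33, 90C26, 65K05*

## 1 Introduction

We are concerned with the linear second-order cone complementarity problem (LSOCCP)

$$\text{find } z\in\mathbb R^n \quad\text{such that}\quad z\in\mathcal K,\quad Mz+q\in\mathcal K,\quad z^T(Mz+q)=0. \tag{1.1}$$

The matrix $M$ is symmetric, $q\in\mathbb R^n$, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_1\ge\|x_2\|\}$. We call $M$ (strictly) $\mathcal K$-copositive if $z^TMz$ is nonnegative (positive) on $\mathcal K\setminus\{0\}$.

Matrix-splitting methods for (1.1) were developed in [1, 2, 3]. Wang and Lin [4] proposed a parallel method that replaces $M$ by $M+\delta_kI$ at step $k$. Their only requirement on $\delta_k$ is that it decrease to zero. They showed that the iterates are bounded, and that all accumulation points solve (1.1), when $M$ is $\mathcal K$-copositive and

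$$0\ne z\in\mathcal K,\quad Mz\in\mathcal K,\quad z^TMz=0\quad\Longrightarrow\quad q^Tz>0. \tag{1.2}$$

Their theorem leaves open whether the iterates converge.

For a constant parameter, bounded iterates do converge. This follows from the Łojasiewicz-type theory of Attouch, Bolte and Svaiter [5], and the polyhedral case goes back to Luo and Tseng [6]. A varying parameter can be treated as an error, but perturbation results such as [7, 8] need errors that are at least summable. This excludes the case $\sum\delta_k=\infty$, in which regularization selects the least-norm solution of a monotone problem [9].

Recently, Tao [10] and Xu, Li and Pong [11] proved whole-sequence convergence of nonconvex variable-smoothing methods under conditions on the smoothing parameters. Examples of nonconvergent descent methods are known when no tameness of the data is assumed [12, 13, 14]. They do not decide the question for (1.1), whose data are quadratic.

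We determine how fast the parameters must decay, on the scale of powers of $k$, when monotonicity is their only other property.

- For every problem (1.1) and every bound on the iterates, there is an exponent $\alpha>1$ such that $\sum\delta_k^\alpha<\infty$ implies convergence with finite length, for any regular splitting (Theorem 3.3). In particular, $\delta_k=O(1/k)$ always suffices for bounded iterates.

- For every $p<1$, there is a strictly copositive problem on which the method of [4] fails to converge for suitable decreasing $\delta_k=O(k^{-p})$ (Theorem 5.4). The parameter is repeatedly held fixed and then multiplied by a constant. Failure occurs for an open set of starting points, and it persists if more iterations are spent at each level.

- If $\mathcal K$ is polyhedral, bounded iterates of a regular splitting converge without any decay condition (Theorem 3.4).

The matrix in the second result is indefinite and depends on $p$. The construction uses the jumps of $\delta_k$, so it makes no claim about the particular sequence $\delta_k=k^{-p}$.

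Section 2 recalls the method, and Section 3 proves the convergence results. Section 4 constructs the counterexample, and Section 5 analyzes it. Section 6 concludes.

## 2 Regularized Matrix-Splitting Method for Symmetric LSOCCP

A splitting $M=B+C$ is *regular* if $B-C$ is positive definite, not necessarily symmetric. A *schedule* is a positive nonincreasing sequence that tends to zero.

**Algorithm 2.1.**

**S0.** Take a regular splitting $(B,C)$, a schedule $\{\delta_k\}$ and $z^0\in\mathcal K$. Put $k:=0$.

**S1.** Find $z^{k+1}\in\mathcal K$ such that $w^k:=(B+\delta_kI)z^{k+1}+Cz^k+q$ lies in $\mathcal K$ and is orthogonal to $z^{k+1}$.

**S2.** Increase $k$ by one and go to S1.

We assume that the subproblems are solvable, as they are when $B$ is positive definite. The *parallel method* of [4] takes $B=\lambda I$ with $\lambda>\max\{0,\lambda_{\max}(M)/2\}$. Writing $\gamma:=1/\lambda$ and $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$, it reads

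$$z^{k+1}=\frac{\Pi_{\mathcal K}\big(z^k-\gamma(Mz^k+q)\big)}{1+\gamma\delta_k}. \tag{2.1}$$

Put

$$f(z):=\tfrac12z^TMz+q^Tz,\qquad g(z):=\tfrac12\|z\|^2,\qquad d^k:=z^{k+1}-z^k .$$

Let $\varphi$ equal $f$ on $\mathcal K$ and $+\infty$ elsewhere. We write $\partial$ for the Fréchet subdifferential, so $\partial\varphi(z)=Mz+q+N_{\mathcal K}(z)$. The solutions of (1.1) are the critical points of $\varphi$.

The next two lemmas are essentially contained in [4]. We include their short proofs.

**Lemma 2.1.** *There are $a,b>0$ such that the iterates of Algorithm 2.1 satisfy*

$$\varphi(z^{k+1})+\delta_kg(z^{k+1})+a\|d^k\|^2\le\varphi(z^k)+\delta_kg(z^k), \tag{2.2}$$

$$\operatorname{dist}\big(0,\partial\varphi(z^{k+1})+\delta_kz^{k+1}\big)\le b\|d^k\|. \tag{2.3}$$

*Proof.* We have $(M+\delta_kI)z^{k+1}+q=w^k+Cd^k$ and $-w^k\in N_{\mathcal K}(z^{k+1})$. This gives (2.3) and $(w^k)^Td^k\le0$. Expanding $f+\delta_kg$ about $z^{k+1}$ shows that its decrease is

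$$-(w^k+Cd^k)^Td^k+\tfrac12(d^k)^T(M+\delta_kI)d^k\ge\tfrac12(d^k)^T(B-C)d^k .$$

This gives (2.2). □

**Lemma 2.2.** *If $M$ is $\mathcal K$-copositive and (1.2) holds, then $\{z^k\}$ is bounded. This applies in particular when $M$ is strictly $\mathcal K$-copositive.*

*Proof.* By (2.2) and the monotonicity of $\delta_k$, the values $f(z^k)$ are bounded above. Suppose that $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to e$ along a subsequence. Copositivity gives $e^TMe=0$ and $q^Te\le0$. Then $e$ minimizes $z^TMz$ on the self-dual cone $\mathcal K$, so $Me\in\mathcal K$. This contradicts (1.2). □

## 3 Convergence for Monotone Schedules

Up to Theorem 3.3, we use only (2.2), (2.3) and the fact that $\varphi$ is semialgebraic, has a closed domain and is continuous on that domain. We need two known properties of such functions. First, $\varphi$ has finitely many critical values [15]. Second, for a critical value $\varphi^*$ and $R>0$, there are $\varepsilon\in(0,1)$ and $c>0$ such that

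$$|\varphi(z)-\varphi^*|\le c\,\operatorname{dist}(0,\partial\varphi(z))^{1+\varepsilon} \tag{3.1}$$

whenever $\|z\|\le R$ and $|\varphi(z)-\varphi^*|$ is small. This is the Łojasiewicz inequality of [16], made uniform by compactness. We also use standard facts about semialgebraic sets [17].

Our first lemma is an inequality of the same type for $g$ on the level sets of $\varphi$. Its proof adapts the curve argument of Kurdyka [18].

**Lemma 3.1.** *Given $R>0$ and $\varphi^*\in\mathbb R$, there are $\theta\in[\frac12,1)$ and $\nu>0$ with the following property. For each $g^*\in[0,R^2/2]$ there is $c>0$ such that*

$$|g(z)-g^*|\le c\Big(\operatorname{dist}\big(0,z+\mu\,\partial\varphi(z)\big)^{1/\theta}+|\varphi(z)-\varphi^*|^\nu\Big)$$

*for all $\mu>0$ and all $z\in\operatorname{dom}\varphi$ with $\|z\|\le R$ and $g(z)$ sufficiently close to $g^*$.*

*Proof.* Assume $\varphi^*=0$. For $t\in I:=[0,R^2/2]$ and $\eta\in\mathbb R$, define the semialgebraic function

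$$\Lambda(t,\eta):=\min\Big\{1,\ \inf\{\|z+\mu v\|\mid g(z)=t,\ \varphi(z)=\eta,\ \mu>0,\ v\in\partial\varphi(z)\}\Big\}.$$

For $\epsilon>0$ and $\Lambda(t,\eta)<1$, choose $z,\mu,v$ semialgebraically in $(t,\eta,\epsilon)$, subject to these constraints, with $\|z+\mu v\|\le\Lambda+\epsilon$.

Fix $(\eta,\epsilon)$. The curve $t\mapsto z$ is piecewise $C^1$. Its coordinates are bounded by $R$ and have a uniformly bounded number of monotone pieces. Its length therefore has a bound independent of $(\eta,\epsilon)$. Since $\varphi$ is constant on the curve and $g(z)=t$, we have $v^T\dot z=0$ and $z^T\dot z=1$. Hence $1\le(\Lambda+\epsilon)\|\dot z\|$. Letting $\epsilon\downarrow0$, we obtain

$$\sup_\eta\int_I\frac{dt}{\Lambda(t,\eta)}<\infty .$$

The one-sided limits $\Lambda(t,0\pm)$ exist and are semialgebraic. Put

$$\Lambda_*(t):=\min\{\Lambda(t,0-),\Lambda(t,0),\Lambda(t,0+)\}.$$

By Fatou's lemma, $1/\Lambda_*$ is integrable. There is also a positive semialgebraic function $\eta_*$ such that $\Lambda(t,\eta)\ge\Lambda_*(t)/2$ for $|\eta|<\eta_*(t)$.

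Outside a finite set, $\Lambda_*$ and $\eta_*$ are positive and continuous. At the exceptional points they have one-sided Puiseux expansions, and integrability forces the leading exponents of $\Lambda_*$ to be less than one. So there are $\theta\in[\frac12,1)$ and $\nu>0$ such that each $g^*$ has a punctured neighborhood in $I$ on which

$$\Lambda_*(t)\ge c'|t-g^*|^\theta,\qquad \eta_*(t)\ge c'|t-g^*|^{1/\nu}$$

for some $c'>0$. Take $t=g(z)$. If $|\varphi(z)|<\eta_*(t)$, the first bound gives the assertion. Otherwise the second one does. □

A schedule may fall faster than the iterates can follow. The next lemma replaces it by a slowly varying schedule at a summable cost.

**Lemma 3.2.** *Let $\{z^k\}\subset\operatorname{dom}\varphi$ satisfy (2.2), (2.3) and $\|z^k\|\le R$ for some schedule. Then $d^k\to0$, every accumulation point is critical, and $\varphi(z^k)$ and $g(z^k)$ have limits $\varphi^*$ and $g^*$.*

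*Moreover, there are $\varepsilon\in(0,1)$, depending only on $\varphi$ and $R$, a constant $c$, and a schedule $\tau_k\ge\delta_k$ with $\sum(\tau_k-\delta_k)<\infty$ such that, with $D_k:=\|d^k\|+\tau_k-\delta_k$, we have for all large $k$*

$$|\varphi(z^k)-\varphi^*|\le c\,\tau_k^{1+\varepsilon}, \tag{3.2}$$

$$S_k:=\sum_{i\ge k}D_i^2/\tau_i\le c\big(|g(z^k)-g^*|+\tau_k^\varepsilon\big), \tag{3.3}$$

$$\operatorname{dist}\big(0,z^{k+1}+\tau_k^{-1}\partial\varphi(z^{k+1})\big)\le c\,D_k/\tau_k . \tag{3.4}$$

*Proof.* The sequence $\varphi(z^k)+\delta_kg(z^k)$ is bounded below and decreases by at least $a\|d^k\|^2$ at each step. Thus $d^k\to0$ and $\varphi(z^k)$ converges. By (2.3), the accumulation points are critical, so $\varphi^*$ is one of finitely many critical values. Take $\varepsilon$ so that (3.1) holds for all of them.

Write $\varphi_k:=\varphi(z^k)-\varphi^*$ and $g_k:=g(z^k)$. We shall use $|g_{k+1}-g_k|\le R\|d^k\|$ and the elementary inequality

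$$at^2-Rte\ge\tfrac a4(t+e)^2-c_2e^2\quad(t,e\ge0),\qquad c_2:=\tfrac a2+\tfrac{R^2}{2a}. \tag{3.5}$$

Combining these with (2.2), (2.3) and (3.1) gives $c_1>0$ such that, for large $k$,

$$\varphi_{k+1}+c_1|\varphi_{k+1}|^{2/(1+\varepsilon)}\le\varphi_k+c_2\delta_k^2 . \tag{3.6}$$

After discarding finitely many terms, we may assume that (3.6) always holds and that $\delta_0^{1-\varepsilon}\le\frac12$. Define

$$\tau_0:=\delta_0,\qquad \tau_{k+1}:=\max\{\delta_{k+1},\ \tau_k-\tau_k^{2-\varepsilon}\}.$$

Then $\tau_k/2\le\tau_{k+1}\le\tau_k$ and $\tau_k\to0$. Put $e_k:=\tau_k-\delta_k$. If $e_k>0$, then $e_k\le\tau_{k-1}=\tau_{k-1}^{\varepsilon-1}(\tau_{k-1}-\tau_k)$. By concavity of $t^\varepsilon$, we have in all cases

$$e_k\le(\tau_{k-1}^\varepsilon-\tau_k^\varepsilon)/\varepsilon\qquad(k\ge1). \tag{3.7}$$

Thus $\sum e_k<\infty$. Inequality (3.4) follows directly from (2.3).

We next show that $|\varphi_k|\le A\tau_k^{1+\varepsilon}$ for a sufficiently large $A$. Take $A$ so that this holds at $k=0$. If $\varphi_k\le A\tau_k^{1+\varepsilon}$ but $\varphi_{k+1}>A\tau_{k+1}^{1+\varepsilon}$, then (3.6) yields

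$$\tfrac14c_1A^{2/(1+\varepsilon)}\tau_k^2\le A(\tau_k^{1+\varepsilon}-\tau_{k+1}^{1+\varepsilon})+c_2\tau_k^2\le(2A+c_2)\tau_k^2 .$$

This is impossible for large $A$, which proves the upper bound.

If $\varphi_k<-A\tau_k^{1+\varepsilon}$, then (3.6) first gives $\varphi_{k+1}\le-(A-c_2)\tau_k^{1+\varepsilon}$. For large $A$, a second use of (3.6) gives $\varphi_{k+1}\le\varphi_k<-A\tau_{k+1}^{1+\varepsilon}$. By induction the sequence is negative and nonincreasing from then on, which contradicts $\varphi_k\to0$. This proves (3.2).

Finally, (2.2) and (3.5) give

$$\tfrac a4D_k^2\le\varphi_k-\varphi_{k+1}+\tau_k(g_k-g_{k+1})+c_2e_k^2 .$$

Divide by $\tau_k$, and use $e_k\le\tau_k$, (3.7) and

$$|\varphi_{k+1}|\big(\tau_{k+1}^{-1}-\tau_k^{-1}\big)\le A\tau_k^{\varepsilon-1}(\tau_k-\tau_{k+1})\le\tfrac A\varepsilon(\tau_k^\varepsilon-\tau_{k+1}^\varepsilon).$$

We obtain $\frac a4D_k^2/\tau_k\le\Psi_k-\Psi_{k+1}$, where

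$$\Psi_k:=g_k+\frac{\varphi_k}{\tau_k}+\frac A\varepsilon\tau_k^\varepsilon+\frac{c_2}\varepsilon\tau_{k-1}^\varepsilon=g_k+O(\tau_k^\varepsilon).$$

Hence $\Psi_k$ decreases to a limit $g^*$, and $g_k\to g^*$. Summation gives (3.3). □

We can now prove the two convergence theorems.

**Theorem 3.3.** *For every LSOCCP (1.1) and every $R>0$ there is $\alpha>1$ with the following property. If the iterates of Algorithm 2.1 satisfy $\|z^k\|\le R$ and $\sum\delta_k^\alpha<\infty$, then $\sum\|z^{k+1}-z^k\|<\infty$ and $z^k$ converges to a solution.*

*In particular, this conclusion holds whenever $M$ is $\mathcal K$-copositive, (1.2) holds and $\delta_k=O(1/k)$.*

*Proof.* Choose $\theta$ and $\nu$ in Lemma 3.1 to serve all critical values of $\varphi$. Put

$$\beta:=\tfrac12\min\{\varepsilon,\nu\},\qquad\alpha:=1+\beta,\qquad u_k:=D_k/\tau_k .$$

Since $\tau_k-\delta_k$ is summable, $\sum\tau_k^\alpha<\infty$.

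Apply Lemma 3.1 at $z^{k+1}$ with $\mu=1/\tau_k$. By (3.2)–(3.4), we get $S_{k+1}=O(u_k^{1/\theta}+\tau_k^{2\beta})$. Let $k$ be so large that $S_k\le1$ and $\tau_k\le1$. If $u_k\le1$, then $S_k-S_{k+1}=\tau_ku_k^2\le u_k^{1/\theta}$. If $u_k>1$, then $S_k\le u_k^{1/\theta}$. Therefore

$$S_k\le c\big(u_k^{1/\theta}+\tau_k^{2\beta}\big)$$

for some $c$ and all large $k$.

If $u_k\le\tau_k^\beta$, then $D_k\le\tau_k^\alpha$. Otherwise $\tau_k^{2\beta}\le\min\{u_k,1\}^2\le u_k^{1/\theta}$, so $S_k^\theta\le(2c)^\theta u_k$ and

$$D_k=\frac{S_k-S_{k+1}}{u_k}\le(2c)^\theta\,\frac{S_k-S_{k+1}}{S_k^\theta}\le\frac{(2c)^\theta}{1-\theta}\big(S_k^{1-\theta}-S_{k+1}^{1-\theta}\big).$$

Both bounds are summable. Thus $\sum\|d^k\|<\infty$, and the limit is a solution by Lemma 3.2. The last assertion follows from Lemma 2.2. □

**Theorem 3.4.** *Suppose that $\mathcal K$ is polyhedral, that is, $n_i\le2$ for all $i$. Then, for every schedule, every bounded sequence generated by Algorithm 2.1 converges to a solution.*

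*Proof.* After an orthogonal change of variables, $\mathcal K=\mathbb R^n_+$. For each index set $I$, take the vector that vanishes outside $I$ and equals $-M_{II}^\dagger q_I$ on $I$, where $\dagger$ denotes the pseudoinverse. Let $Z$ be the finite set of these vectors. Again put $u_k:=D_k/\tau_k$.

Suppose that $u_k\to0$ and $z^{k+1}\to\bar z$ along a subsequence. We may assume that these points have a common support $I$. By (3.4),

$$(M_{II}z_I^{k+1}+q_I)/\tau_k\to-\bar z_I .$$

Hence $M_{II}\bar z_I+q_I=0$. The left-hand side therefore equals $M_{II}(z_I^{k+1}-\bar z_I)/\tau_k$, so $\bar z_I$ lies in the range of $M_{II}$. It follows that $\bar z\in Z$.

Consequently, for each $r>0$, the numbers $u_k$ are bounded away from zero over all large $k$ with $\operatorname{dist}(z^{k+1},Z)\ge r$. By (3.3), $\sum u_kD_k<\infty$. So the sum of $\|d^k\|$ over these indices is finite.

If some accumulation point lies outside $Z$, then the steps ending in a small ball around it have finite total length. Since $d^k\to0$, the sequence eventually stays in that ball and converges. Otherwise all accumulation points lie in the finite set $Z$, and $d^k\to0$ again forces convergence. □

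## 4 Constructing a Strictly Copositive Problem

Fix $p\in(0,1)$ and a reduction factor $\vartheta\in(0,1)$. Choose an integer $l\ge12$ such that $N:=4l-1$ satisfies $1+4/N\le1/p$. Put $\kappa:=\vartheta^{-1/N}>1$.

We begin with a double well in the plane. For $v=(v_1,v_2)$, let

$$h(v):=v_2+v_1-\frac{v_1^3-v_1}{\kappa(\kappa-1)},\qquad W(v):=\big(h(v)^2-1\big)^2+\frac{(v_1-h(v))^2}{2(\kappa+1)^2}.$$

The polynomial $W$ has degree 12. Write $e:=(1,0)$.

**Lemma 4.1.** *Let $D$ be a positive diagonal matrix. The points $\pm e$ are asymptotically stable equilibria of $\dot v=-D\nabla W(v)$. The point $\kappa e$ lies in the basin of $-e$, and $-\kappa e$ lies in the basin of $e$.*

*Proof.* The map $v\mapsto(h(v),v_1-h(v))$ is a diffeomorphism of the plane. So $W$ has compact sublevel sets, and its only critical points are the strict minimizers $\pm e$ and the origin, where $W=1$. Also $h(\pm e)=\pm1$.

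Since $W\ge1$ wherever $h=0$, an orbit starting in $\{W<1\}$ preserves the sign of $h$. It therefore tends to the minimizer with that sign. Finally, $h(\pm\kappa e)=\mp1$ and $W(\pm\kappa e)=\frac12$. □

Put $\psi(y):=y/\sqrt{1-y^2}$. We shall make (2.1) imitate gradient descent, in the variables $(s,x,y)\in\mathbb R\times\mathbb R^2\times\mathbb R$, on

$$\frac{s^{N+1}}{N+1}-\delta s+s^{N+2}W(x/s)+s^{N+3}\Big(\frac{\psi(y)^2}2-\frac{x_1\psi(y)}{4s}\Big).$$

The idea is as follows. When $\delta$ is multiplied by $\vartheta$, the fastest variable $s$ is divided by $\kappa$ before $x$ can move. So $x/s$ is multiplied by $\kappa$ and then falls into the opposite well. This reverses the weak force on $y$, which moves a fixed distance if it is given enough time.

We encode this function with points on circles and linear relations between them, in the spirit of universality constructions for linkages [19]. All blocks have the form $z_i=(r_i,u_i,\xi_i)\in\mathcal K^3$. As we add blocks, we list affine functions called *residuals*.

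**Inputs.** The first four blocks define

$$s:=2(1-r_1),\qquad x:=(\xi_2,\xi_3),\qquad y:=\xi_4 .$$

Their residuals are $\xi_1$, $r_2-1$, $r_3-1$ and $r_4-1$.

**Gates.** Let $X,Y$ be affine functions of the existing blocks. A gate adds two new blocks $i,j$ with the residuals

$$r_i-1,\qquad r_j-1,\qquad \xi_i-(X+Y),\qquad \xi_j-(X-Y).$$

Its output is the linear function

$$X\circ Y:=\tfrac12\big[(r_i-u_i)-(r_j-u_j)\big].$$

Suppose that these residuals vanish and both blocks lie on the boundary of $\mathcal K^3$, with $u_i,u_j>0$. Then

$$X\circ Y=\tfrac12\Big(\sqrt{1-(X-Y)^2}-\sqrt{1-(X+Y)^2}\Big).$$

This analytic function has the expansions

$$X\circ Y=XY\big(1+O(X^2+Y^2)\big),\qquad X\circ Y=\psi(X)Y+O(Y^3). \tag{4.1}$$

The first holds near $(0,0)$, and the second holds for $|X|\le\frac12$ and small $Y$.

**Monomials.** To represent a monomial in $s,x_1,x_2,\psi(y)$, start with one of its factors from $\{s,x_1,x_2\}$. For each further factor $X$ from this set, replace the current function $Y$ by $X\circ Y$. Then replace $Y$ by $y\circ Y$ once for each factor $\psi(y)$. Every gate uses new blocks.

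Let $S$ represent $s^l$. Let $L$ be the linear combination of such representations that corresponds to

$$\frac{s^l}{N+1}+s^{l+1}W(x/s)+\frac{s^{l+2}\psi(y)^2}2-\frac{s^{l+1}x_1\psi(y)}4. \tag{4.2}$$

Here $s^{l+1}W(x/s)$ is a homogeneous polynomial because $l\ge12$. With two last gates, form the quadratic form

$$H:=(S\circ S)\,(S\circ L).$$

Let $m$ be the total number of blocks, let $\mathcal K:=(\mathcal K^3)^m$, and let $\eta(z)$ be the vector of all residuals. Define $M$ and $q$ by

$$f(z)=\frac12\sum_{i=1}^m(r_i^2-u_i^2-\xi_i^2)+Q(z)+\text{constant},\qquad Q:=\|\eta\|^2+H. \tag{4.3}$$

**Lemma 4.2.** *The matrix $M$ is strictly $\mathcal K$-copositive.*

*Proof.* Let $\eta'$ be the linear part of $\eta$, and let $z\in\mathcal K$. The sum in (4.3) is nonnegative. Since $0\le r_i-u_i\le2r_i$, we have $H\ge-\frac12\sum r_i^2$, where the sum runs over the last four blocks. Hence $z^TMz\ge\|\eta'(z)\|^2$.

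If $\eta'(z)=0$, then $r_i=0$, and so $z_i=0$, for all $i\ge2$. The first gate of $S$ has a residual $\xi_i-2s$, whose linear part is $\xi_i+4r_1$. Thus $z_1=0$ as well. □

Consider the points with $u_i=\sqrt{r_i^2-\xi_i^2}>0$ for all $i$. Solving for $(r_i,\xi_i)$ block by block shows that

$$\zeta:=(w,\eta),\qquad w:=(s,x,y),$$

is an analytic coordinate system on this manifold near the segment

$$\Gamma:=\{s=0,\ x=0,\ |y|\le\tfrac12,\ \eta=0\}.$$

Indeed, on $\Gamma$ we have $r_i=1$ and $\xi_i\in\{0,y\}$. Let $\mathcal M$ be a small relatively open neighborhood of $\Gamma$ whose closure is compact in this chart.

## 5 Nonconvergence of the Parallel Method

Fix any $\lambda>\lambda_{\max}(M)/2$ for the problem (4.3), and let $z^+$ be the result of one step (2.1) from $z$ with parameter $\delta$. Put $\Omega_1:=[\frac14,2\kappa]$ and $\Omega_3:=[-\frac25,\frac25]$. Let $\Omega_2$ be a closed disc whose interior contains $\{W\le1\}$.

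Below, $\rho>0$ is a small scale. Constants in $O(\cdot)$ depend only on the problem and on $\lambda$.

**Lemma 5.1.** *There are an analytic matrix function $J$ on $\mathcal M$, constants $\chi<1$ and $a_0>0$, a positive diagonal matrix $D$, and a positive analytic function $\omega$ with the following property. Put*

$$(\tilde s,\tilde x,\tilde y):=w+J\eta,\qquad\sigma:=\tilde s/\rho,\qquad v:=\tilde x/\rho .$$

*Suppose that $\rho$ is small, $|\delta-\rho^N|\le\rho^{N+1}$, and $z\in\mathcal M$ satisfies*

$$(\sigma,v,\tilde y)\in\Omega_1\times\Omega_2\times\Omega_3,\qquad\|\eta\|\le\rho^{3l-1}. \tag{5.1}$$

*Then $z^+\in\mathcal M$, and*

$$\|\eta^+\|\le\chi\|\eta\|+O(\rho^{3l}), \tag{5.2}$$

$$\sigma^+=\sigma+\rho^{N-1}\big[a_0(1-\sigma^N)+O(\rho)\big], \tag{5.3}$$

$$v^+=v-\rho^N\big[\sigma^{N+1}D\nabla W(v/\sigma)+O(\rho)\big], \tag{5.4}$$

$$\tilde y^+=\tilde y-\rho^{N+3}\Big[\sigma^{N+3}\omega(\tilde y)\Big(\psi(\tilde y)-\frac{v_1}{4\sigma}\Big)+O(\rho)\Big]. \tag{5.5}$$

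*Proof.* The function $J$, defined in Step 3, is bounded and independent of $\rho$. So (5.1) gives $(s,x)=O(\rho)$ and $S,L=O(\rho^l)$. The coordinates $\xi_i$ of the last four blocks are therefore $O(\rho^l)$.

On $\mathcal M$ we have $r_i-u_i=\xi_i^2/(r_i+u_i)$. Hence $H$ is a quartic expression in these four coordinates, with analytic coefficients. It follows that

$$\nabla_\zeta H=O(\rho^{3l}),\quad\nabla^2_\zeta H=O(\rho^{2l}),\quad\nabla_\zeta Q=O(\rho^{3l-1}),\quad\nabla_zQ=O(\rho^{2l}), \tag{5.6}$$

where $\nabla_z$ is the gradient in the ambient space.

*Step 1: the iteration is approximately a gradient step on $\mathcal M$.* Write a block as $r(1,\cos\theta,\sin\theta)$, and write the corresponding block of $\nabla_zQ$ as

$$\big(t_0,\ t_1(\cos\theta,\sin\theta)+t_2(-\sin\theta,\cos\theta)\big).$$

Then $\partial_rQ=t_0+t_1$ and $\partial_\theta Q=rt_2$. In the same frame, the block of $z-\gamma\nabla f(z)$ has the components

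$$(1-\gamma)r-\gamma t_0,\qquad(1+\gamma)r-\gamma t_1,\qquad-\gamma t_2 .$$

For $|t|<\|X\|$, the projection of $(t,X)$ onto $\mathcal K^3$ is $\frac12(t+\|X\|)(1,X/\|X\|)$; see [20]. This formula applies because $|1-\gamma|<1+\gamma$. By (5.6), $t_0,t_1=O(\rho^{2l})$ and $t_2=O(\rho^{3l-1})$. Also $\delta=O(\rho^{4l-1})$. Projecting and dividing by $1+\gamma\delta$ therefore gives

$$r^+=r-\frac\gamma2(\partial_rQ+2\delta r)+O(\rho^{5l-1}),\qquad\theta^+=\theta-\frac{\gamma\,\partial_\theta Q}{(1+\gamma)r^2}+O(\rho^{5l-1}).$$

The step has size $O(\rho^{3l-1})$, so $z^+\in\mathcal M$. Let $G(\zeta)$ be the matrix of the metric

$$\sum_i\big(2\,dr_i^2+(1+\gamma)r_i^2\,d\theta_i^2\big) \tag{5.7}$$

in the coordinates $\zeta$, and put $F:=Q+\delta\sum_ir_i^2$. Changing coordinates adds an error that is quadratic in the step. Thus

$$\zeta^+=\zeta-\gamma G^{-1}\nabla_\zeta F+O(\rho^{5l-1}). \tag{5.8}$$

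*Step 2: the residuals contract.* By (5.6) and (5.8),

$$\eta^+=\big(I-2\gamma(G^{-1})_{\eta\eta}\big)\eta+O(\rho^{3l}).$$

Let $dz\neq0$ be tangent to $\mathcal M$ at a point of $\Gamma$. The differentials of both factors of $H$ vanish on $dz$. Hence

$$dz^TM\,dz=2\|d\eta\|^2-\sum_id\theta_i^2 .$$

By the choice of $\lambda$,

$$\gamma\,dz^TM\,dz<2\|dz\|^2=2\sum_i(2\,dr_i^2+d\theta_i^2).$$

So $\gamma\|d\eta\|^2$ is strictly smaller than (5.7). This means that $0\prec\gamma(G^{-1})_{\eta\eta}\prec I$ on $\Gamma$. Compactness and continuity give (5.2).

*Step 3: elimination of the residuals.* Put $J:=G_{ww}^{-1}G_{w\eta}$ and $\tilde w:=w+J\eta$. Multiply (5.8) by $G$ and take the first block row. Since $(J(\zeta^+)-J(\zeta))\eta^+=O(\rho^{6l-2})$, we obtain

$$\tilde w^+=\tilde w-\gamma\,G_{ww}^{-1}\nabla_wF+O(\rho^{5l-1}). \tag{5.9}$$

The term $\|\eta\|^2$ does not contribute to $\nabla_wF$. So, by (5.6), the derivative of $G_{ww}^{-1}\nabla_wF$ is $O(\rho^{2l})$ along the segment from $\zeta$ to $(\tilde w,0)$. This segment has length $O(\rho^{3l-1})$. We may therefore evaluate $G_{ww}^{-1}\nabla_wF$ in (5.9) at $(\tilde w,0)$. The error is $O(\rho^{N+4})$, because $5l-1\ge N+4$.

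*Step 4: the gradient on $\{\eta=0\}$.* By (4.1), each represented monomial is an analytic function of only the variables that occur in it. It differs from that monomial by terms of higher order in $(s,x)$. Moreover, $H-S^3L$ vanishes to order $6l$ in $(s,x)$, and $\sum r_i^2=(1-s/2)^2+m-1$. Thus (4.2) gives

$$\begin{aligned}\partial_sF&=s^N-\rho^N+O(\rho^{N+1}),\\ \nabla_xF&=s^{N+1}\nabla W(x/s)+O(\rho^{N+2}),\\ \partial_yF&=s^{N+3}\psi'(y)\big(\psi(y)-x_1/(4s)\big)+O(\rho^{N+4}).\end{aligned}$$

*Step 5: the metric on $\{\eta=0\}$.* Here (5.7) equals

$$\tfrac12ds^2+(1+\gamma)\sum_{i\ge2}\frac{d\xi_i^2}{1-\xi_i^2}.$$

The input blocks contribute diagonal terms to the sum. The gates contribute as follows.

- A gate with $X\in\{s,x_1,x_2\}$ contributes $2\,dX^2+2\,dY^2+O(\rho^2)$, with no term in $dy$. Here $dY$ is one of $ds,dx_1,dx_2$, or is $O(\rho)$.
- A gate with $X=y$ has $Y$ of order $l+2$ in $(s,x)$. It contributes $2\,dy^2/(1-y^2)+O(\rho^{l+1})$.
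- The last two gates contribute $O(\rho^{2l-2})$.

Hence, with positive constants $b_0,\dots,b_3$,

$$G_{ww}=\operatorname{diag}\Big(b_0,b_1,b_2,\frac{b_3}{1-y^2}\Big)+O(\rho^2),$$

and the entries coupling $y$ to $(s,x)$ are $O(\rho^{l+1})$. The inverse has the same structure. Substituting this and Step 4 into (5.9) proves (5.3)–(5.5). □

We use the following standard form of stability under small persistent errors.

**Lemma 5.2.** *Let $X^*$ be an asymptotically stable equilibrium of a $C^1$ vector field $\Phi$, and let $\mathcal C$ be a compact subset of its basin. Let $\Omega$ be a compact subset of the domain whose interior contains $X^*$ and all forward orbits from $\mathcal C$. For every $\epsilon>0$ there are $T,\epsilon'>0$ with the following property. If $0<t\le\epsilon'$, $X^0\in\mathcal C$, and*

$$\|X^{k+1}-X^k-t\,\Phi(X^k)\|\le t\epsilon'$$

*holds as long as $X^k\in\Omega$, then the sequence stays in $\Omega$ and $\|X^k-X^*\|<\epsilon$ for $k\ge T/t$. The sequence may be finite or infinite.*

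*Proof.* Assume that the closed $\epsilon$-ball around $X^*$ lies in $\Omega$ and in the basin. Choose a closed ball $\mathcal B$ around $X^*$, of radius $\epsilon_1<\epsilon/2$, whose forward orbits stay within $\epsilon/2$ of $X^*$. Choose $T$ so that all orbits from $\mathcal C\cup\mathcal B$ are within $\epsilon_1/2$ of $X^*$ from time $T$ on.

For small $\epsilon'$, the discrete Gronwall inequality shows that a sequence starting in $\mathcal C\cup\mathcal B$ stays in $\Omega$, and within $\epsilon_1/2$ of the corresponding orbit, while $kt\le T+1$. So it lies in $\mathcal B$ after $\lceil T/t\rceil$ steps. Repeating the argument from that point proves the lemma. □

By Lemma 4.1, we can fix $\epsilon_*\in(0,\frac12)$ so that the closed disc of radius $2\kappa\epsilon_*$ around $\pm\kappa e$ lies in $\{W<1\}$ and in the basin of $\mp e$. For $\iota=\pm1$, define the relatively open set

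$$E_\iota(\rho):=\big\{z\in\mathcal M\ \big|\ |\sigma-\kappa|<\kappa\epsilon_*,\ \ \|v-\iota\kappa e\|<\kappa\epsilon_*,\ \ |\tilde y|<\tfrac13,\ \ \|\eta\|<\rho^{3l-1}\big\}.$$

The next lemma describes one level of the continuation.

**Lemma 5.3.** *There is $T_*>0$ such that the following holds for all small $\rho$. Start (2.1) in $E_\iota(\rho)$ and perform at least $T_*\rho^{-N-3}$ steps, all with $|\delta_k-\rho^N|\le\rho^{N+1}$. Then the last iterate lies in $E_{-\iota}(\rho/\kappa)$ and satisfies $-\iota y>\frac15$.*

*Proof.* We apply Lemma 5.2 on $\Omega_1,\Omega_2,\Omega_3$ to the three vector fields

$$a_0(1-\sigma^N),\qquad-D\nabla W(v),\qquad-\omega(\tilde y)\big(\psi(\tilde y)+\iota/4\big).$$

The equilibria are $1$, $-\iota e$ and $-\iota/\sqrt{17}$. As initial sets we take $[\kappa/2,3\kappa/2]$, the closed disc of radius $2\kappa\epsilon_*$ around $\iota\kappa e$, and $[-0.35,0.35]$.

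We choose the accuracies in reverse order. For the third field, take accuracy $1/50$. Choose $\epsilon_2\le\epsilon_*$ so that, for small $\rho$, (5.5) meets the error bound of Lemma 5.2 whenever $|\sigma-1|$ and $\|v+\iota e\|$ are below $\epsilon_2$. For the second field, take accuracy $\epsilon_2$. Choose $\epsilon_1\le\epsilon_2$ so that (5.4) meets the corresponding error bound whenever $|\sigma-1|<\epsilon_1$ and $\rho$ is small. For the first field, take accuracy $\epsilon_1$.

As long as (5.1) holds, Lemma 5.1 has the following consequences.

1. By (5.2), $\|\eta\|$ stays below $\rho^{3l-1}$. It is $O(\rho^{3l})$ after $O(|\log\rho|)$ steps.
2. By (5.3), $\sigma$ stays in $\Omega_1$. After $O(\rho^{1-N})$ steps it stays within $\epsilon_1$ of $1$. Up to that time, $v$ has moved only by $O(\rho)$, so it is still in its initial set.
3. From then on, (5.4) keeps $v$ in $\Omega_2$. After $O(\rho^{-N})$ further steps it stays within $\epsilon_2$ of $-\iota e$. Up to that time, $\tilde y$ has moved only by $O(\rho^3)$, so it is still in its initial set.
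4. From then on, (5.5) keeps $\tilde y$ in $\Omega_3$. After $O(\rho^{-N-3})$ further steps it stays within $1/50$ of $-\iota/\sqrt{17}$.

These statements show, by induction on the step, that (5.1) never fails. Replacing $\rho$ by $\rho/\kappa$ multiplies $\sigma$ and $v$ by $\kappa$, and $O(\rho^{3l})<(\rho/\kappa)^{3l-1}$ for small $\rho$. So the last iterate lies in $E_{-\iota}(\rho/\kappa)$. Since $1/\sqrt{17}-1/50>1/5$ and $y-\tilde y=O(\rho^{3l})$, it also satisfies $-\iota y>\frac15$. □

We now state the main result.

**Theorem 5.4.** *Let $p,\vartheta\in(0,1)$. There is an LSOCCP with $\mathcal K=(\mathcal K^3)^m$ and a symmetric, strictly $\mathcal K$-copositive matrix $M$ that has the following property.*

*For every $\lambda>\lambda_{\max}(M)/2$ and every sufficiently small $\bar\delta_0>0$, there is a nonempty relatively open set $U\subset\mathcal K$ as follows. Put $\bar\delta_j:=\vartheta^j\bar\delta_0$. Take any integers $0=k_0<k_1<\cdots$ and any schedule satisfying*

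$$k_{j+1}-k_j\ge\bar\delta_j^{-1/p},\qquad\bar\delta_j\le\delta_k\le\bar\delta_j+\bar\delta_j^2\quad(k_j\le k<k_{j+1}).$$

*Then, for every $z^0\in U$, the sequence generated by the parallel method (2.1) is bounded and does not converge. One of its coordinates satisfies $(-1)^jy(z^{k_j})>\frac15$ for all $j\ge1$.*

*Proof.* Take the problem (4.3). Lemmas 4.2 and 2.2 give strict copositivity and boundedness. Put $\rho_j:=\bar\delta_j^{1/N}$, so that $\rho_{j+1}=\rho_j/\kappa$. At level $j$ we have $|\delta_k-\rho_j^N|\le\rho_j^{N+1}$. For small $\bar\delta_0$ we also have

$$k_{j+1}-k_j\ge\rho_j^{-N-4}\ge T_*\rho_j^{-N-3}+1 .$$

Let $\hat z\in\mathcal M$ have the coordinates $w=(\kappa\rho_0,\kappa\rho_0e,0)$ and $\eta=0$. By Lemma 5.1, one step maps $\hat z$ into $E_1(\rho_0)$ for every admissible $\delta_0$. The projection formula in Step 1 of that lemma remains valid near $\hat z$ in the ambient space, and it places every block on the boundary of $\mathcal K^3$. By continuity, and compactness of the range of $\delta_0$, there is a neighborhood $U$ of $\hat z$ in $\mathcal K$ such that $z^1\in E_1(\rho_0)$ for all $z^0\in U$.

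Lemma 5.3 and induction now give $z^{k_j}\in E_{(-1)^j}(\rho_j)$ and $(-1)^jy(z^{k_j})>\frac15$ for all $j\ge1$. □

The theorem allows $\delta_k$ to be constant at each level. It also allows $\delta_k$ to be strictly decreasing, as required in [4].

**Corollary 5.5.** *For $p>0$, the following statements are equivalent.*

*(a) $p\ge1$.*

*(b) The parallel method converges for every LSOCCP with a symmetric, strictly $\mathcal K$-copositive matrix, every $\lambda>\lambda_{\max}(M)/2$, every $z^0\in\mathcal K$, and every strictly decreasing schedule with $\delta_k=O(k^{-p})$.*

*Proof.* Theorem 3.3 shows that (a) implies (b). If $p<1$, apply Theorem 5.4 with $k_{j+1}-k_j=\lceil\bar\delta_j^{-1/p}\rceil$ and a strictly decreasing schedule. Summing a geometric series gives $k_{j+1}=O(\bar\delta_j^{-1/p})$. Hence $\delta_k=O(k^{-p})$, and (b) fails. □

## 6 Conclusions

For arbitrary decreasing parameters, the subsequential convergence theorem of [4] cannot be strengthened to convergence of the whole sequence, even for strictly copositive matrices. It can be so strengthened when $\delta_k=O(1/k)$, and no slower power of $k$ suffices for all problems. The obstruction requires curved cones, since it does not occur for the classical linear complementarity problem.

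The results have a simple meaning for geometric continuation with $\lceil\bar\delta_j^{-t}\rceil$ steps of the parallel method at level $\bar\delta_j$. If $t\le1$, then $\sum\delta_k^\alpha<\infty$ for every $\alpha>1$, and the method converges on all strictly copositive problems. If $t>1$, it fails on some of them, for suitable initial points and small initial levels.

Our example uses $O(1/(1-p))$ cones. The smallest number of curved cones for which nonconvergence is possible remains to be determined.
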